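\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Application-Driven Learning: A Histogram Approach\\ to the Convergence of Closed-Loop Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point forecast is often used as the input of a linear program, and it can then be trained on the cost of the decisions it produces. Dias Garcia, Street, Homem-de-Mello and Mu\~noz proved that parameters trained in this way approach, with probability one, the set of parameters of least expected cost. Their proof relies on parametric linear programming, a uniform law of large numbers, and a consistency theorem for sample average approximations. We give a short proof that needs none of these results. Because plans are bounded, the cost difference between two forecasting models is a bounded continuous function of the data. The inequality stating that the trained model beats a competitor can therefore be passed to the limit using only the histograms of the data. The proof takes for granted linear programming duality, elimination of variables from linear inequalities, and the bounded convergence theorem. Sampling enters only through the frequency of heads in coin tossing, and the exceptional null set does not depend on the model. For stationary ergodic data, only this counting step changes.

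\medskip
\noindent\emph{Key words:} application-driven learning, bilevel optimization, strong consistency, sample average approximation, ergodic time series
\end{abstract}

\section{Introduction}

A power system operator schedules generation against a demand forecast and pays for the imbalance once the demand is known. A shortage usually costs much more than a surplus, so the most accurate forecast need not be the cheapest one to use. In \emph{application-driven learning}, \citet{dg} choose the parameters of the forecast to minimize the cost that the resulting schedules would have incurred on historical data.

Their main theorem justifies this procedure: as the history grows, the trained parameters approach the set of those with the least expected cost. This paper gives a simpler proof of that theorem under the same hypotheses.

\subsection{Gap in the literature}

The original proof is brief because its work is done by cited results. Continuity of the plan comes from \citet{bohm} and \citet{borrelli}. An integrable envelope then permits the use of a uniform law of large numbers, and a further theorem turns uniform convergence into convergence of minimizers \citep[Theorems 7.53 and 5.3]{sdr}. For time series, the proof of the uniform law has to be reopened. \citet{munoz} also use a uniform law for a particular bilevel estimator.

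The shortest general alternative known to us is the method of \citet{wald}; see \citet[Theorem 5.14]{vdv}. It avoids uniform convergence. In its usual form, one starts from a minimizer of the expected cost, takes infima of the cost over small balls of parameters, and checks that these are measurable and integrable. One then covers the parameters to be excluded by finitely many balls and applies the law of large numbers to each infimum. Laws of large numbers for epi-convergence \citep{aw,kw} carry such one-sided arguments much further.

A third route treats the empirical distribution as a perturbation of the true one; see \citet{dw}, \citet{fkr}, and, for bilevel linear programs, \citet{bcd}. It can be assembled from the weak convergence of empirical distributions \citep{vara}, Fatou's lemma for weakly converging measures \citep{serfozo,fkz}, and a condition that controls the tails of the cost. This route is the closest to ours.

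All three routes are designed for general costs. We show that the present model can be handled by counting observations in the cells of a grid.

\subsection{Objective and contribution}

Our objective is to reduce what a reader must verify once all citations are unfolded. The contributions are the following.

\begin{enumerate}
\item We prove the main theorem of \citet{dg} by passing to the limit in a single inequality, \eqref{eq:key} below (Theorem~\ref{thm:iid}). We use no uniform convergence, epi-convergence or weak convergence, and we never show that the sample objective converges. Compared with Wald's method, we also dispense with the covering, the measurability of infima, the prior existence of a minimizer, and the strong law for general random variables. The only sampling fact needed concerns coin tosses, and its short proof is included.

\item We obtain the result for time series from the same argument, which is deterministic once the histograms converge (Theorem~\ref{thm:dep}). We also show that the original statement for time series needs a restriction on the features, such as a fixed window of lags.
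\end{enumerate}

The individual devices are classical, and only their combination is offered as new. Infima over shrinking neighborhoods come from \citet{wald}, and subtracting a reference cost appears in \citet{huber}. The reduction to countably many averages is the idea behind the theorem of \citet{vara}, and the fourth-moment argument is Cantelli's. Viewing a solution map as a finite union of polyhedra follows \citet{robinson}. Our limit passage is a direct proof, by step functions, of a special case of the inequality in \citet[Theorem 1.1]{fkz}.

\section{Application-Driven Learning and Forecasting}

We recall the model of \citet{dg}. An observation $\xi_t=(x_t,y_t)$ consists of features $x_t$ in a Borel set $\mathcal X\subseteq\R^m$ and an outcome $y_t\in\R^n$. A parameter $\theta$, taken from a subset $\Theta$ of a Euclidean space, gives the forecast $\Psi(\theta,x_t)\in\R^n$. Plans $z\in Z$ are chosen with a \emph{planning} cost $G_p$ and judged with an \emph{assessment} cost $G_a$, where, for $i\in\{a,p\}$,
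\begin{equation}\label{eq:G}
G_i(z,y)=c_i^\top z+\min_u\{q_i^\top u : W_iu\ge b_i-H_iz+F_iy\}.
\end{equation}
An infeasible minimization has value $+\infty$. Training on $T$ observations means solving the bilevel problem
\begin{equation}\label{eq:train}
\min_{\theta\in\Theta,\;z_1,\dots,z_T}\ \frac1T\sum_{t=1}^T G_a(z_t,y_t)
\quad\text{s.t.}\quad
z_t\in\argmin_{z\in Z}G_p\big(z,\Psi(\theta,x_t)\big),\quad t=1,\dots,T.
\end{equation}
We write $S_T$ for the set of parameters $\theta$ that are optimal in \eqref{eq:train}.

\section{A Motivating Example}\label{sec:example}

In the single-plant example of \citet{dg}, $Z=[0,4]$ and
\[
G_p(z,y)=G_a(z,y)=10z+100(y-z)_+ .
\]
A constant forecast $\theta\in[0,4]$ produces the plan $z=\theta$. Suppose that demand is $0$ or $2$ according to a fair coin, and let $p_T$ be the observed frequency of the value $2$. A trained parameter $\theta_T$ does at least as well as any competitor $\theta'$, that is,
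\[
(1-p_T)\big[G_a(\theta_T,0)-G_a(\theta',0)\big]+p_T\big[G_a(\theta_T,2)-G_a(\theta',2)\big]\le0 .
\]
Let $T\to\infty$ along a subsequence on which $\theta_T\to\bar\theta$. Since $p_T\to1/2$, the limit says that $\bar\theta$ does at least as well as $\theta'$ in expectation. In this case nothing more is needed.

Now let demand have an arbitrary distribution. The cost may be unbounded, but the difference $G_a(\theta_T,y)-G_a(\theta',y)$ stays in $[-360,360]$, because the slope in $z$ is either $10$ or $-90$. We can thus group the demands into small cells, replace the difference by its infimum on each cell, and argue with frequencies as before. The general proof does exactly this.

\section{Convergence Results}

We first list the three assumptions of \citet{dg} and then state the results. All proofs are in Appendix~\ref{app:proofs}.

\begin{assum}\label{as:unique}
For each possible forecast $\hat y\in\Psi(\Theta\times\mathcal X)$, the problem $\min_{z\in Z}G_p(z,\hat y)$ has exactly one solution, denoted by $\zeta(\hat y)$.
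\end{assum}

As usual in linear programming, having a solution includes having a finite optimal value. The vector $u$ in \eqref{eq:G} need not be unique, and $G_p$ may be infinite at other points of $Z$.

\begin{assum}\label{as:Z}
The set $Z$ of plans is a non-empty polytope.
\end{assum}

\begin{assum}\label{as:dual}
The set $\Pi=\{\pi\ge0: W_a^\top\pi=q_a\}$ of assessment multipliers is non-empty and bounded.
\end{assum}

The cost of using $\theta$ on an observation $\xi=(x,y)$ is
\[
f(\theta,\xi)=G_a\big(\zeta(\Psi(\theta,x)),y\big),
\]
so $S_T$ is the set of minimizers of $\sum_{t\le T}f(\theta,\xi_t)$ over $\Theta$. For a random pair $(X,Y)$ with law $P$, put
\[
\varphi(\theta)=\E\big[f(\theta,(X,Y))\big],\qquad S^*=\argmin_{\theta\in\Theta}\varphi(\theta).
\]
The main result is Theorem~1 of \citet{dg}.

\begin{thm}\label{thm:iid}
Assume that (i) Assumptions \ref{as:unique}--\ref{as:dual} are satisfied, (ii) $\Psi$ is continuous, (iii) the observations $(X_t,Y_t)$ are independent copies of $(X,Y)$, (iv) $\E\|Y\|<\infty$, and (v) $\Theta$ is non-empty and compact. Then $S_T$ and $S^*$ are non-empty and, with probability one, every choice of $\theta_T\in S_T$ satisfies
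\[
\lim_{T\to\infty}d(\theta_T,S^*)=0,
\]
where $d$ denotes Euclidean distance.
\end{thm}

The null set found in the proof depends only on the data process. It serves simultaneously for all continuous forecasting functions and all linear programs that meet the hypotheses. The choice of $\theta_T$ need not be measurable.

\begin{rem}\label{rem:sep}
We read (ii) as joint continuity. The theorem remains true if $\Psi$ is only continuous in $\theta$ and Borel measurable in $x$, and in particular if it is continuous in each argument separately.
\end{rem}

Independence rules out features built from past outcomes. Since it is used only to make histograms converge, it is easily replaced.

\begin{thm}\label{thm:dep}
In Theorem~\ref{thm:iid}, either of the following may be substituted for (iii).
\begin{enumerate}
\item[(a)] For some $\ell\ge0$, the process $\{(X_t,Y_t)\}_{t>\ell}$ is stationary and ergodic with marginal law $P$. This includes the case where $\{Y_t\}$ is stationary and ergodic and $X_t=\phi(Y_{t-\ell},\dots,Y_{t-1})$ for $t>\ell$, with $\phi$ a fixed measurable function.
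\item[(b)] With probability one, the empirical law of the first $T$ observations converges weakly to $P$.
\end{enumerate}
\end{thm}

Part (a) contains the lagged features for which \citet{dg} introduce their Theorem~2. Their wording allows $X_t$ to be any measurable function of $Y_1,\dots,Y_{t-1}$. Part (b) covers such features whenever $P$ is the long-run distribution of the data. Without some restriction the statement is false, as Appendix~\ref{app:features} shows.

\begin{cor}\label{cor}
Under the hypotheses of either theorem, with probability one, every cluster point $\bar\theta$ of a sequence $\theta_T\in S_T$ satisfies $\varphi(\bar\theta)\le\varphi(\theta')$ for all $\theta'\in\Theta$.
\end{cor}

\citet{dg} deduce this corollary from their theorems. Here it is the statement that the argument proves directly.

\section{Conclusions}

The convergence of application-driven learning rests on three facts: plans depend continuously on forecasts, cost differences are bounded, and histograms converge. The first two follow from linear programming duality and do not involve the data. The third does not involve the model. To extend the theorem to another kind of data, it is therefore enough to check the convergence of cell frequencies. Like the original proof, ours gives no rate of convergence.

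\appendix

\section{Proofs of Theorems}\label{app:proofs}

We use two textbook facts \citep[Chapters 2 and 4]{bt}. The first is \emph{duality}: if one of the programs $\min\{c^\top w: Aw\ge r\}$ and $\max\{\lambda^\top r:\lambda\ge0,\ A^\top\lambda=c\}$ has a finite optimal value, then both have that optimal value and attain it, the latter at one of the finitely many vertices of its feasible set. The second is \emph{elimination}: a coordinate projection of a polyhedron is a polyhedron.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{Step 1: the plan is continuous.}
With $w=(z,u)$, the planning problem is a linear program $\min\{c^\top w:Aw\ge b+F\hat y\}$, whose dual feasible set does not depend on $\hat y$. By duality, $w$ is optimal if and only if some vertex $\lambda$ of that set satisfies
\[
Aw\ge b+F\hat y,\qquad c^\top w=\lambda^\top(b+F\hat y).
\]
For each $\lambda$, these conditions define a polyhedron in $(\hat y,z,u)$. Eliminating $u$, we see that the pairs $(\hat y,z)$ with $z$ optimal for $\hat y$ form a finite union of polyhedra, hence a closed set. So if $\hat y_j\to\hat y$ within the set of possible forecasts, every cluster point of $\zeta(\hat y_j)$ is optimal for $\hat y$, and equals $\zeta(\hat y)$ by Assumption~\ref{as:unique}. Since $Z$ is compact, $\zeta(\hat y_j)\to\zeta(\hat y)$.

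\medskip
\emph{Step 2: cost differences are bounded.}
By Assumption~\ref{as:dual} and duality,
\[
G_a(z,y)=c_a^\top z+\max_{\pi\in\Pi}\pi^\top(b_a-H_az+F_ay).
\]
As $\Pi$ is bounded, $G_a$ is Lipschitz, say with constant $L$. Hence $f$ is continuous, $S_T$ is non-empty by (v), $\varphi$ is finite by (iv) and the boundedness of $Z$, and
\begin{equation}\label{eq:M}
|f(\theta,\xi)-f(\theta',\xi)|\le M:=L\operatorname{diam}Z\qquad\text{for all }\theta,\theta',\xi .
\end{equation}

\medskip
\emph{Step 3: histograms converge.}
For each $k\ge1$, cut $\mathcal X\times\R^n$ into cells by a grid of half-open cubes of side $1/k$, and let $\mathcal C_k$ be the family of non-empty cells. Let $P_T(C)$ be the fraction of the first $T$ observations that fall in $C$. Then $P_T(C)-P(C)$ is an average of $T$ independent centered variables bounded by $1$. In the fourth power of their sum, at most $3T^2$ terms have non-zero mean, so $\E[(P_T(C)-P(C))^4]\le3/T^2$. Thus $\sum_T(P_T(C)-P(C))^4$ is almost surely finite. There are countably many cells, so with probability one
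\begin{equation}\label{eq:hist}
P_T(C)\to P(C)\qquad\text{for every $k$ and every }C\in\mathcal C_k .
\end{equation}

\medskip
\emph{Step 4: optimality passes to the limit.}
Fix a data sequence satisfying \eqref{eq:hist}; nothing is random from here on. Let $\theta_T\in S_T$, let $\theta_T\to\bar\theta$ along an infinite set $N$ of indices, and let $\theta'\in\Theta$. By Step 2, the function
\[
h(\theta,\xi)=M+f(\theta,\xi)-f(\theta',\xi)
\]
is continuous, with values in $[0,2M]$. Let $h_k$ be the step function whose value on a cell $C\in\mathcal C_k$ is
\[
h_k(C)=\inf\{h(\theta_T,\xi):\ \xi\in C,\ T\in N,\ T\ge k\}.
\]
For $T\in N$ with $T\ge k$, the definition of $h_k$ and the optimality of $\theta_T$ give
\begin{equation}\label{eq:key}
\sum_{C\in\mathcal C_k}h_k(C)\,P_T(C)\ \le\ \frac1T\sum_{t=1}^T h(\theta_T,\xi_t)\ \le\ M .
\end{equation}
The terms on the left are non-negative, so each finite partial sum is at most $M$. Letting $T\to\infty$ in these partial sums and using \eqref{eq:hist}, we obtain
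\[
\int h_k\,dP=\sum_{C\in\mathcal C_k}h_k(C)\,P(C)\le M .
\]
Now let $k\to\infty$. For each $\xi$, the cell containing $\xi$ has diameter tending to $0$, and $\theta_T\to\bar\theta$ along $N$. Continuity of $h$ at $(\bar\theta,\xi)$ therefore gives $h_k(\xi)\to h(\bar\theta,\xi)$. By bounded convergence,
\[
M+\varphi(\bar\theta)-\varphi(\theta')=\int h(\bar\theta,\cdot)\,dP\le M .
\]
Since $\theta'$ was arbitrary, every cluster point $\bar\theta$ of $\{\theta_T\}$ lies in $S^*$. By compactness of $\Theta$, every subsequence of $\{\theta_T\}$ has a cluster point. Hence $S^*\ne\emptyset$ and $d(\theta_T,S^*)\to0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sep}]
Replace the feature $x$ by the function $g=\Psi(\cdot,x)$, an element of the separable space $C(\Theta,\R^n)$ with the supremum norm. The map $x\mapsto g$ is Borel, because the distance from $g$ to any fixed function is a supremum over a countable dense subset of $\Theta$. The forecast becomes $(\theta,g)\mapsto g(\theta)$, which is jointly continuous, and $S_T$ and $S^*$ are unchanged. The new observations lie in a separable metric space. Cover it by countably many balls of radius $1/k$, remove from each ball the preceding ones, and take the non-empty pieces as $\mathcal C_k$. The proof above applies with these cells.
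\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Only \eqref{eq:hist} has to be checked. The facts used below are in \citet[Chapters 3 and 6]{durrett}.

(a) Birkhoff's theorem states that the averages of an integrable function of a stationary ergodic process converge almost surely to its mean. Apply it to the indicator of each cell; the first $\ell$ observations do not affect the limit. Lagged features are included because a fixed measurable function of a sliding window of a stationary ergodic process is again stationary and ergodic.

(b) Each coordinate of $(X,Y)$ has at most countably many atoms, so the grids can be translated to make all their hyperplanes $P$-null. Weak convergence implies convergence of the probability of every Borel set with $P$-null boundary, and so of every cube of these grids.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Step 4 proves this for every data sequence that satisfies \eqref{eq:hist}.
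\end{proof}

\section{Features That Depend on the Whole Past}\label{app:features}

Take $Z$, $G_p$ and $G_a$ from Section~\ref{sec:example}, with $\Theta=[0,2]$ and $\Psi(\theta,x)=\theta+x$. Let the $Y_t$ be independent and uniform on $\{0,2\}$, and put $X_1=2$ and $X_t=Y_1$ for $t\ge2$. Conditions (i), (ii), (iv) and (v) hold, with $\Pi=\{\pi\ge0:\pi_1+\pi_2=100\}$. The process $\{Y_t\}$ is stationary and ergodic, and each $X_t$ is a function of $Y_1,\dots,Y_{t-1}$.

The pairs $(X_t,Y_t)$ with $t\ge2$ even share one law, the uniform law on $\{0,2\}^2$. Under it,
\[
\varphi(\theta)=10(\theta+1)+25(2-\theta)=60-15\theta,
\]
so $S^*=\{2\}$. However, on the event $Y_1=2$, which has probability $1/2$, every feature equals $2$. The training cost is then $10(\theta+2)$, and $S_T=\{0\}$ for all $T$.

\end{document}
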